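# How Many Marginals Can Follow Hill's Prediction Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill's rule gives the next observation the same probability in every interval between the ordered data. We ask how many linear combinations of a $d$-dimensional observation can obey the rule at once, if the predictive is to generate values away from the data. For $n$ i.i.d. observations, fixed $d\ge2$, and directions in quantitative general position, we find a threshold at $(d-1)\gamma^{-1}\log n$ directions, where $\gamma$ is Euler's constant. Above it by any fixed factor, for any bounded density with bounded support, every such predictive puts almost all its mass within $n^{-1+\varepsilon}$ of the data. Below it by any fixed factor, for positive Lipschitz densities on a ball and directions that do not cluster, there is a one step ahead predictive which obeys the rule exactly and approximates the true distribution at a scale finer than the spacing $n^{-1/d}$ of the data. Both statements hold with probability tending to one.

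## 1 Introduction

A predictive model has two tasks which can pull against each other. It should agree with the data that have been seen, and it should allow for values that have not. The conflict matters when posterior inference is carried out by simulating the missing observations, as in Fong, Holmes and Walker (2023). The empirical distribution, which leads to the Bayesian bootstrap of Rubin (1981), performs the first task perfectly and the second not at all.

On the real line, the rule of Hill (1968) performs both. Each of the $n+1$ intervals formed by the data receives probability $1/(n+1)$. This is also the simplest conformal predictive distribution; see Vovk et al. (2019). Bissiri, Holmes and Walker (2026) spread the probability uniformly within intervals and prove that the simulated sequence is asymptotically exchangeable. They extend the model to $d$ dimensions with Gaussian copulas, and single out as its key property that each coordinate still follows Hill's rule. Copulas have also been combined with the rule by Coolen-Maturi, Coolen and Muhammad (2016) and Almasoud (2025).

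The argument for the rule gives no special role to coordinates. The rank of a new observation is equally uniform for a sum, a contrast, or any other fixed linear combination. One would therefore like to strengthen the multivariate model by adding Hill marginals in further directions. This paper studies how far that can be taken.

Existence alone is no obstacle. We show that any finite number of non-parallel directions can be accommodated, essentially by resampling the data with a very small perturbation. But this brings back the defect of the Bayesian bootstrap. The question is when such behaviour becomes unavoidable, and the answer is at

$$k=\frac{d-1}{\gamma}\log n,\qquad \gamma=0.5772\ldots, \tag{1}$$

directions in general position. A new draw from a bounded density with bounded support typically lies at distance of order $n^{-1/d}$ from the data. Theorem 1 shows that above (1), a draw from any Hill predictive lies within $n^{-1+\varepsilon}$ of the data with probability tending to one. Theorem 2 shows that the constant in (1) cannot be lowered. Below (1), for positive Lipschitz densities on a ball and directions that do not cluster, some Hill predictive is asymptotically indistinguishable from the truth at scale $n^{-1/d}$.

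The closest earlier results concern recovery of a discrete measure from its exact projections. These go back to Rényi (1952) and Heppes (1956), and Tanguy, Flamary and Delon (2023) prove that $d+1$ random directions almost surely suffice. Their argument intersects the hyperplanes on which any solution must be supported. It is not available here, since a Hill marginal only interlaces with the data and may have full support. Euler's constant enters through the mean logarithm of uniform spacings, a classical statistic studied by Darling (1953).

Section 2 sets out the framework. Section 3 proves the limit on the number of marginals, and section 4 gives the matching construction. Section 5 contains illustrations, including the consequences for posterior distributions.

## 2 The framework

Fix $d\ge2$. The data $X_{1:n}$ are i.i.d. from a distribution $F$ on $\mathbb R^d$ with a bounded density $f$ of bounded support. Let $\theta_1,\dots,\theta_k$ be non-random unit vectors, no two of them parallel. For a signed measure $\nu$, write $\nu_l$ for its image under $x\mapsto\theta_l\cdot x$. Absolutely continuous measures are identified with their densities.

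For each $l$, the hyperplanes $\{x:\theta_l\cdot x=\theta_l\cdot X_i\}$ are almost surely distinct. They cut $\mathbb R^d$ into $n+1$ open *strips*, two of which are half-spaces.

**Definition 1.** A probability measure $P$ on $\mathbb R^d$ is a *Hill predictive* if every strip, in each of the $k$ directions, has probability $1/(n+1)$. The set of Hill predictives is denoted by $\mathcal H_n$.

The distribution within strips is left free, as in Hill (1968). Section 5.3 shows that uniform interpolation is much more restrictive.

Here is one member of $\mathcal H_n$. The hyperplanes $\theta_l\cdot x=0$ cut space into open cones. Let $\Sigma\subset\{-,+\}^k$ be the set of their sign vectors, so that $\Sigma=-\Sigma$ and $|\Sigma|\le2k^{d-1}$. Take a ball centred at $X_i$, of radius at most $1/n$, which meets no hyperplane of another observation. The cones translated to $X_i$ divide this ball into $|\Sigma|$ pieces. Let $J_i$ be the equal mixture of the uniform distributions on the pieces. Let $J_0$ be uniform on two distant balls which, for every $l$, lie in opposite outer strips. Put

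$$P^0=\frac1{n+1}\sum_{i=0}^nJ_i .$$

**Proposition 1.** *The measure $P^0$ is a Hill predictive. If $X_{m+1}$ is drawn from the measure $P^0_m$ constructed in the same way from $X_{1:m}$, for every $m\ge n$, then the sequence is asymptotically exchangeable.*

*Proof.* Every strip receives half the mass of exactly two of $J_0,\dots,J_n$, and none from the others. This gives the first claim.

For the second we follow Bissiri, Holmes and Walker (2026). Let $\mu_m$ be the empirical measure, and let $\phi$ be 1-Lipschitz and bounded by 1. Then $|P^0_m\phi-\mu_m\phi|\le3/(m+1)$, so

$$|\mathrm E(\mu_{m+1}\phi\mid X_{1:m})-\mu_m\phi|\le3/(m+1)^2 .$$

By martingale convergence, $\mu_m\phi$ converges almost surely. Hence $\mu_m$ and $P^0_m$ have a common vague limit $P_\infty$. For compactly supported $\phi$ we have $\mathrm E P_\infty\phi\ge\mathrm E\mu_m\phi-3/m$. Letting $\phi\uparrow1$ and then $m\to\infty$ shows that $P_\infty$ has mass one. The predictives therefore converge weakly almost surely, which implies asymptotic exchangeability (Aldous, 1985, Lemma 8.2). ∎

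In sections 3 and 4 the directions depend on $n$, and $k/\log n\to c\in(0,\infty)$. We use the following conditions, with $A$ a constant.

- **(C1)** Any $d$ of the directions have determinant at least $k^{-A}$ in absolute value.
- **(C2)** For every unit vector $\omega$ and every $r\ge k^{-1/3}$, at most $Akr$ directions satisfy $\sin\angle(\theta_l,\omega)\le r$.

Inequalities are asserted for large $n$, and "whp" means with probability tending to one. We write $C$ for a constant and $L_n$ for a constant times a power of $\log n$. Both may change from line to line.

Condition (C1) gives $\sin\angle(\theta_l,\theta_m)\ge k^{-A}$ for $l\ne m$. Thus two slabs of width at most $r$, in different directions, intersect in $F$-mass at most $L_nr^2$. By Cramer's rule,

$$|\theta_l\cdot v|\le r\ \text{ for $d$ values of } l\quad\Longrightarrow\quad |v|\le L_nr. \tag{2}$$

Finally, put $G_l(x)=nF(S)$, where $S$ is the strip in direction $l$ containing $x$. Let $Z_1,Z_2$ be independent standard exponential variables. For a strip chosen uniformly, $nF(S)$ is asymptotically distributed as $Z_1$. For the strip covering a fixed interior point it behaves as $Z_1+Z_2$. The threshold comes from the identities

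$$\mathrm E(-\log Z_1)=\gamma,\qquad \mathrm E(Z_1+Z_2)^{-1-s}=\Gamma(1-s)\quad(0\le s<1). \tag{3}$$

## 3 The limit on the number of marginals

**Theorem 1.** *Let $f$ be bounded with bounded support. Assume (C1) and $k/\log n\to c>(d-1)/\gamma$. Then, for every $\varepsilon>0$,*

$$\sup_{P\in\mathcal H_n}P\Big\{x:\min_{i\le n}|x-X_i|>n^{-1+\varepsilon}\Big\}\longrightarrow0\quad\text{in probability.}$$

Adding directions only shrinks $\mathcal H_n$, so the conclusion also holds for any larger family.

We need a lemma which allows us to treat different directions as independent. Below, a *Poisson mean* is an expectation computed with the sample replaced by a Poisson process of intensity $nf$.

**Lemma 1.** *Fix an integer $q\ge1$. Let $N=O(\log n)$ and $1\le M\le n^{1/(4q)}$. Let $U_1,\dots,U_N$ be sets with $F(U_j)\le n^{-9/10}$ and $F(U_j\cap U_{j'})\le n^{-7/4}$ for $j\ne j'$. Let $w_j\in[0,M]$ be a function of the set of observations in $U_j$, with Poisson mean $\bar w_j\ge1/2$. Let $\mathcal E$ be the event that no observation lies in more than $q$ of the sets. Then, uniformly in these choices,*

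$$\mathrm E\Big(\mathbf 1_{\mathcal E}\prod_jw_j\Big)=\{1+O(n^{-1/3})\}\prod_j\bar w_j .$$

*Proof of Lemma 1.* Consider the Poisson process first. Let $V$ be the set covered at least twice, and put $\omega=nF(V)\le N^2n^{-3/4}$. Given the points in $V$, the $w_j$ are independent and $\mathcal E$ is determined.

If $U_j\cap V$ contains no point, the conditional mean of $w_j$ is a number $w_j^0$ with $|w_j^0-\bar w_j|\le M\omega$. Otherwise it is at most $M\le3Mw_j^0$. On $\mathcal E$, each point in $V$ affects at most $q$ factors. Since the number of these points is Poisson with mean $\omega$,

$$e^{-\omega}\prod_jw_j^0\le\mathrm E\Big(\mathbf 1_{\mathcal E}\prod_jw_j\Big)\le e^{\omega(3M)^q}\prod_jw_j^0 .$$

Both $NM\omega$ and $\omega(3M)^q$ are at most $L_nn^{-1/2}$. This proves the Poisson case.

Now let $\pi=F(\bigcup_jU_j)\le L_nn^{-9/10}$. Restrict the sample and the Poisson process to this union. At a configuration of $m$ points their likelihood ratio is

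$$\frac{n(n-1)\cdots(n-m+1)}{n^m}(1-\pi)^{n-m}e^{n\pi},$$

which is $1+O(n^{-1/2})$ for $m\le n^{1/4}$. Under either law, $m>n^{1/4}$ has probability at most $\exp(-n^{1/4})$. That event is negligible, because $\prod_jw_j\le\exp(C\log^2n)$ and $\prod_j\bar w_j\ge2^{-N}$. ∎

*Proof of Theorem 1.* We define a function whose integral is the same for every Hill predictive. We then show that too little mass can be placed where this function is large, except near the data.

*Step 1: the test function.* Choose $a<\gamma$ and $\beta>0$ with $c(a-\beta)>d-1$. Let $\phi(t)$ be $-\log t$ truncated to $[-\log M,\log M]$. It is non-increasing, Lipschitz, and constant for $t\ge M$. By (3) we can fix $M$ so large that

$$\gamma_M:=\mathrm E\phi(Z_1)>a,\qquad \tfrac12<\mathrm Ee^{\phi(Z_1+Z_2)}<e^\beta .$$

Put $\Phi(x)=k^{-1}\sum_l\phi(G_l(x))$. For $P\in\mathcal H_n$, the integral $\int\Phi\,dP$ is the average of $\phi(nF(S))$ over all $k(n+1)$ strips. In each direction the $F(S)$ are uniform spacings, that is, normalized independent exponentials. The law of large numbers gives $L^1$ convergence in each direction, at the same rate. Hence

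$$\int\Phi\,dP\to\gamma_M\quad\text{in probability}, \tag{4}$$

and the left side does not depend on $P$.

Given $\delta>0$, choose $s\in(0,1)$ with $1\le\mathrm Ee^{s\phi(Z_1)}<e^{s(\gamma_M+\delta/2)}$. Then choose $0<\eta<\min\{\varepsilon/2,1/(10d)\}$ such that

$$d+d\eta-c(a-\beta)<1,\qquad 3d\eta<cs\delta/2. \tag{5}$$

*Step 2: blocks and cubes.* In each direction, cut $\mathbb R^d$ into non-random slabs, called blocks, with $F$-mass between $M/n$ and $2M/n$. Each block has width at least $1/(Cn)$. By a binomial tail bound, whp no block contains more than $\log n$ observations. Every $P\in\mathcal H_n$ then gives each block mass at most $L_n/n$.

Partition $\mathbb R^d$ into cubes of side $n^{-1-\eta}$. A cube $Q$ meets at most two blocks in each direction, so

$$P(Q)\le L_n/n. \tag{6}$$

Call a block wide if its width exceeds $n^{-1+\eta}$. There are $O(n^{1-\eta})$ wide blocks in each direction, including the two outer ones. Call a cube *regular* if, in every direction, neither the block containing its centre nor an adjacent block is wide. The other cubes have total $P$-mass at most $L_nn^{-\eta}$. The centre of a regular cube has bounded projections, so by (2) there are at most $L_nn^{d+d\eta}$ regular cubes.

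*Step 3: few cubes are bad.* Fix a regular cube with centre $z$, and let $B$ be the ball of radius $n^{-1+2\eta}$ about $z$. Let $U_l$ be the union of the three blocks around $z$ in direction $l$, with $B$ removed. By (2), no point belongs to $d$ of the $U_l$. These sets satisfy the assumptions of Lemma 1 with $q=d-1$, and $\mathcal E$ always holds.

Ignore the observations in $B$. Let $G_l^+$ be $n$ times the $F_l$-mass between $\theta_l\cdot z$ and the next projected observation above it, capped at $M$, and equal to $M$ if there is none. Define $G_l^-$ in the same way on the other side. These depend only on the observations in $U_l$.

We have $nF(B)\le Cn^{1-d+2d\eta}\to0$. So under the Poisson law, $(G_l^+,G_l^-)$ is within $o(1)$ in total variation of $(Z_1\wedge M,Z_2\wedge M)$. Lemma 1 and Markov's inequality give

$$\Pr\Big\{\frac1k\sum_l\phi(G_l^++G_l^-)>a\Big\}\le2e^{-k(a-\beta)}, \tag{7}$$

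$$\Pr\Big\{\max_{\xi\in\Sigma}\frac1k\sum_l\phi(G_l^{\xi_l})>\gamma_M+\delta\Big\}\le2|\Sigma|e^{-ks\delta/2}. \tag{8}$$

Call the cube *bad* if any of the following occurs, and *good* otherwise:

- the event in (7) holds;
- the event in (8) holds and $B$ contains an observation;
- $B$ contains at least two observations.

The event in (8) has the same probability given $X_i\in B$ as given $X_i\notin\bigcup_lU_l$. This is at most twice its unconditional probability. The expected number of bad cubes is therefore at most

$$L_nn^{d+d\eta}\big\{e^{-k(a-\beta)}+n^{1-d+2d\eta}e^{-ks\delta/2}+n^{2-2d+4d\eta}\big\}.$$

By (5), this is $O(n^{1-\eta'})$ for some $\eta'>0$. By (6), whp the bad cubes have total mass $o(1)$, uniformly in $P\in\mathcal H_n$.

*Step 4: the test function on good cubes.* Say that $X_i$ crosses a cube in direction $l$ if its hyperplane in that direction meets the cube. For a fixed cube, the probability that at least $K$ observations cross it, in any directions, is at most $(L_nn^{-\eta})^K$. For a large constant $K$, whp this happens for no regular cube. By (2), an observation outside $B$ crosses in at most $d-1$ directions. Thus, apart from at most $Kd$ exceptional directions, a regular cube is crossed only by observations in its ball $B$.

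Let $x$ lie in a good cube and on none of the hyperplanes, which are $P$-null. If $B$ contains no observation, then $G_l(x)\ge G_l^++G_l^-$ in every non-exceptional direction. Hence

$$\Phi(x)\le a+o(1).$$

Otherwise $B$ contains a single observation $X_i$. Let $\xi\in\Sigma$ be the sign vector of $x-X_i$. Moving from $x$ along $\xi_l\theta_l$, one never meets the $l$th hyperplane of $X_i$. So $G_l(x)\ge G_l^{\xi_l}-Cn^{-\eta}$ in every non-exceptional direction, and

$$\Phi(x)\le\gamma_M+\delta+o(1).$$

Let $\pi$ be the $P$-mass of the good cubes whose ball contains no observation. By (4), whp and uniformly in $P$,

$$\gamma_M\le\pi a+(1-\pi)(\gamma_M+\delta)+o(1).$$

Thus $\pi\le\delta/(\gamma_M-a)+o(1)$. All other good cubes lie within $2n^{-1+2\eta}\le n^{-1+\varepsilon}$ of the data. Since $a$ and $M$ were fixed before $\delta$, and $\delta$ is arbitrary, the theorem follows. ∎

## 4 Attaining the limit

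**Theorem 2.** *Let $f$ be positive and Lipschitz on the closed unit ball and zero elsewhere. Assume (C1), (C2) and $k/\log n\to c\in(0,(d-1)/\gamma)$. There is $\eta>0$ such that, if $\mathcal Q_n$ is the grid of cubes of side $n^{-1/d-\eta}$, then*

$$\inf_P\sum_{Q\in\mathcal Q_n}|P(Q)-F(Q)|\longrightarrow0\quad\text{in probability},$$

*where the infimum is over absolutely continuous $P\in\mathcal H_n$.*

If $r_n=o(n^{-1/d})$, the cubes within $r_n$ of the data have total $F$-mass $o(1)$. The predictives of Theorem 2 therefore give vanishing probability to that neighbourhood of the data.

The assumptions of Theorem 2 hold throughout this section. We first construct a density with nearly the right marginals, and then make the marginals exact.

### 4.1 A product density

Write $D_R$ for the ball of radius $R$ about the origin. For $1/2<R<1$, put

$$\lambda=f\mathbf 1_{D_R},\qquad \sigma=\frac1{n+1}\sum_{X_i\in D_R}\delta_{X_i},\qquad p_l=\lambda_l/f_l .$$

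For $|t|\le R$,

$$\lambda_l(t)=(R^2-t^2)^{(d-1)/2}\int_{y\perp\theta_l,\,|y|\le1}f\big(t\theta_l+\sqrt{R^2-t^2}\,y\big)\,dy,$$

and $f_l$ is given by the same formula with $R=1$. Thus, on compact subintervals of $(-1,1)$ and uniformly in $l$, the function $f_l$ is Lipschitz and bounded away from zero, and $p_l$ is Hölder continuous with exponent $1/2$.

Define a target density $\rho_l$ on the line as follows. Split each atom of $\sigma_l$ equally between the two adjacent gaps of the full projected sample. Spread the mass within each gap in proportion to $f_l$. If $a_l^\pm$ indicate whether the observations bounding the strip of $x$ belong to $D_R$, then

$$\frac{\rho_l}{\lambda_l}(\theta_l\cdot x)=\frac n{n+1}\,\frac{a_l^-+a_l^+}{2\,p_l(\theta_l\cdot x)\,G_l(x)}. \tag{9}$$

We shall multiply $\lambda$ by these $k$ ratios. The product form is borrowed from maximum entropy distributions with given marginals; see Csiszár (1975).

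**Proposition 2.** *There is $\eta>0$ with the following property. For every $R$ close enough to 1, there are $b\in(0,1/(4d))$ and a random function $\tau\ge0$ supported on $D_R$ such that $\tau_l\le\rho_l$ for all $l$ and*

$$\mathrm E\sum_{Q\in\mathcal Q_n}|\tau(Q)-\lambda(Q)|\le Cn^{-b}.$$

*Proof.* We use a truncated second moment argument. Choose $\kappa\in(0,1/10)$ with $c\gamma<d-1-3\kappa$. Since $s^{-1}\log\Gamma(1-s)\to\gamma$ as $s\to0$, there is $s\in(0,1/2)$ with $c\log\Gamma(1-s)<s(d-1-3\kappa)$. Set

$$T=n^{d-1-\kappa},\qquad\varepsilon=s\kappa,\qquad\eta=\kappa/(2d).$$

Then

$$\Gamma(1-s)^kT^{-s}\le n^{-2\varepsilon}. \tag{10}$$

Let $0<b\le\varepsilon/(16d^2)$ and $M=n^{2db}$, so that $M^{2d}\le n^{\varepsilon/4}$. Let $D^-$ be the ball of radius $R-n^{-b}$. For $x\in D^-$ we have $1/p_l(\theta_l\cdot x)\le Cn^{b(d-1)/2}$.

*Step 1: the boundary.* We claim that, if $1-R$ and $b$ are small enough,

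$$\prod_lp_l(\theta_l\cdot x)^{-2}\le n^{\varepsilon/2}\qquad(x\in D^-). \tag{11}$$

Let $C_f=\max f/\min f$ on the unit ball, and $y=(1-t^2)/(R^2-t^2)$. Comparing sections of the two balls gives

$$1/p_l(t)\le1+C_f(y^{(d-1)/2}-1)\le y^{C_f(d-1)/2}.$$

Write $x=|x|\omega$ with $\omega$ a unit vector, and $\alpha_l=\sin\angle(\theta_l,\omega)$. For $t=\theta_l\cdot x$ it follows that

$$\log\frac1{p_l(t)}\le C\log\Big(1+\frac{1-R^2}{\max(R^2\alpha_l^2,\,Rn^{-b})}\Big).$$

By (C1), at most one index has $\alpha_l<k^{-A}/2$, and it contributes at most $Cb\log n+C$. By (C2), the other indices with $\alpha_l\le k^{-1/3}$ contribute $O(k^{2/3}\log k)$. For the remaining indices, (C2) applied at dyadic radii gives $\sum\alpha_l^{-1/2}\le Ck$, and we use $\log(1+u)\le4u^{1/4}$. The total is at most

$$C\{b+(1-R)^{1/4}\}\log n+o(\log n),$$

where $C$ does not depend on $b$ or $R$. This proves (11).

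*Step 2: one direction.* Let $\ell=(\log n)^2/n$ and $U_l(x)=\{y:|\theta_l\cdot(y-x)|\le\ell\}$. For $x\in D^-$, let $v_l(x)$ be the minimum of $M$ and (9) if the strip of $x$ is contained in $U_l(x)$, and zero otherwise. It is a function of $\theta_l\cdot x$ and of the observations in $U_l(x)$.

Consider the Poisson law. The two parts of $G_l(x)$ on either side of $x$ are independent standard exponentials, up to a cutoff of order $\log^2n$ beyond which $v_l=0$. Given these parts, each $a_l^\pm$ has mean $p_l+O(\ell^{1/2})$. By (3), the mean before capping at $M$ is $1+O(\ell^{1/2}/p_l)$. The cap removes at most

$$\mathrm E\Big(\frac1{p_l(Z_1+Z_2)}-M\Big)_+\le\frac1{p_l^2M}\le Cn^{-3b}.$$

Denoting Poisson means by bars, we obtain

$$1-Cn^{-3b}\le\bar v_l\le1+n^{-2/5},\qquad \tfrac12\le\overline{v_l^{1+s}}\le p_l^{-2}\,\Gamma(1-s). \tag{12}$$

*Step 3: two moments of the product.* Let $\mathcal I$ consist of $\{1,\dots,k\}$ and its subsets of size $k-1$. For $I\in\mathcal I$, put $W_I=\prod_{l\in I}v_l$ and $\bar W_I=\prod_{l\in I}\bar v_l$. By (12),

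$$1-n^{-2b}\le\bar W_I\le1+n^{-1/3}.$$

Let $\mathcal E(x)$ be the event that no observation lies in two of the $U_l(x)$. Let $Y_I(x)=W_I(x)$ if $\mathcal E(x)$ holds and $W_{I'}(x)\le T$ for all $I'\in\mathcal I$. Otherwise let $Y_I(x)=0$. We have

$$W_I\mathbf 1\{W_{I'}>T\}\le T^{-s}M^2\prod_{l\in I\cap I'}v_l^{1+s}.$$

Apply Lemma 1 with $q=1$, taking unused factors equal to one. By (10)–(12), the expectation of the right side on $\mathcal E(x)$ is at most $2n^{-5\varepsilon/4}$. Summing over $I'$, and applying Lemma 1 to $W_I$ itself, gives

$$\mathrm EY_I(x)=\bar W_I(x)+O(n^{-\varepsilon}). \tag{13}$$

For $x,y\in D^-$, let $m$ be the number of $l\in I$ with $|\theta_l\cdot(x-y)|\le2\ell$. Then

$$\operatorname{Cov}\{Y_I(x),Y_I(y)\}\le\begin{cases}Cn^{-\varepsilon},&m=0,\\ CM^{2d},&1\le m<d,\\ CT,&m\ge d.\end{cases} \tag{14}$$

The first case follows from (13) and Lemma 1 with $q=2$, applied to the slabs $U_l(x),U_l(y)$ for $l\in I$. In the second, bound the $2m$ factors with overlapping parallel slabs by $M$, and apply the lemma to the rest. In the third, use $Y_I\le T$. By (2), the third case requires $|x-y|\le L_n/n$.

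*Step 4: integration.* Put $\tau^0=f\,Y_{\{1,\dots,k\}}\mathbf 1_{D^-}$. For a cube $Q$ of side $r=n^{-1/d-\eta}$, (14) gives

$$\operatorname{Var}\tau^0(Q)\le r^{2d}\Big\{Cn^{-\varepsilon}+\frac{L_nM^{2d}}{nr}+\frac{L_nT}{(nr)^d}\Big\}\le Cr^{2d}n^{-\varepsilon},$$

since $T/(nr)^d=n^{-\kappa/2}$ and $\varepsilon<\kappa/2$. Together with (13) and $F(D_R\setminus D^-)\le Cn^{-b}$, this yields

$$\mathrm E\sum_Q|\tau^0(Q)-\lambda(Q)|\le Cn^{-b}.$$

Now let $I$ omit $l$. The marginal $\tau_l^0(t)$ equals $v_lH_l(t)$, where $H_l(t)$ is the integral of $fY_I$ over the section $\{x\in D^-:\theta_l\cdot x=t\}$. By (13), $\mathrm EH_l(t)\le\lambda_l(t)+Cn^{-\varepsilon}$. By (14) and (C1),

$$\operatorname{Var}H_l(t)\le Cn^{-\varepsilon}+L_nM^{2d}/n+L_nTn^{1-d}\le Cn^{-\varepsilon}.$$

Since $v_l\lambda_l\le\rho_l$ and $v_l\le M$, it follows that $\mathrm E\int(\tau_l^0-\rho_l)_+\le CMn^{-\varepsilon/2}$. Finally, reading a ratio with denominator zero as 1, define

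$$\tau(x)=\tau^0(x)\prod_l\min\Big\{1,\frac{\rho_l}{\tau_l^0}(\theta_l\cdot x)\Big\}.$$

Then $\tau_l\le\rho_l$ for every $l$. The mass removed is at most $\sum_l\int(\tau_l^0-\rho_l)_+$, whose mean is at most $CkMn^{-\varepsilon/2}\le n^{-b}$. ∎

### 4.2 Making the marginals exact

We fill the deficits $\rho_l-\tau_l$ by back-projection, a standard operation in tomography (Natterer, 1986). This creates a small negative density, which we cover with mass set aside in advance. Setting aside such a reserve is in the spirit of the absorbing method of Rödl, Ruciński and Szemerédi (2006).

We use the following notation for signed measures.

- On the line, $\|e\|_K=\sup_t|e(-\infty,t]|$.
- On $\mathbb R^d$, $\|\nu\|_{BL}$ is the supremum of $|\int\phi\,d\nu|$ over 1-Lipschitz functions bounded by 1.
- The seminorm $\|\nu\|_*$ is the largest absolute value among $\nu(\mathbb R^d)$ and the numbers
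$$\Lambda_{li}(\nu)=\nu_l(-\infty,\theta_l\cdot X_i)+\tfrac12\nu_l\{\theta_l\cdot X_i\}.$$

Thus $\|\nu\|_*\le\max_l\|\nu_l\|_K$. A non-negative density $P$ is a Hill predictive exactly when $\|P-P^0\|_*=0$. The total mass and the $\Lambda_{li}$ are unchanged if an atom $\delta_{X_i}$ is replaced by $J_i$, or if the marginal $\sigma_l$ is replaced by $\rho_l$.

We also note that, for each fixed radius, whp

$$\|\sigma-\lambda\|_{BL}\le n^{-1/(4d)}. \tag{15}$$

Indeed, comparing the measures on the $O(\sqrt n)$ cubes of side $n^{-1/(2d)}$ bounds the mean of the left side by $C(n^{-1/(2d)}+n^{-1/4})$.

**Lemma 2.** *For every signed measure $\nu$ there is a function $\chi$ with $\|\nu-\chi\|_*=0$ and $|\chi|\le L_nn\|\nu\|_*P^0$.*

*Proof.* For each $l$ there are two cones whose sign vectors differ only in position $l$. Let $J_{li}^-$ and $J_{li}^+$ be the normalized restrictions of $J_i$ to the corresponding pieces. Their difference has total mass zero, has $\Lambda_{li}=1$, and has every other $\Lambda$ equal to zero. Also $|J_{li}^--J_{li}^+|\le|\Sigma|J_i$. So we may take

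$$\chi=\nu(\mathbb R^d)P^0+\sum_{l,i}\Lambda_{li}\big(\nu-\nu(\mathbb R^d)P^0\big)\,(J_{li}^--J_{li}^+).\qquad∎$$

**Lemma 3.** *Fix $0<R_1<R_2<1$ and $\beta>0$. Let $\nu$ be a signed measure on $D_{R_1}$ with total variation at most 2 and $\|\nu\|_{BL}\le n^{-\beta}$. Let $e_l\ge-n^{-\beta}$ be integrable functions supported on $[-R_1,R_1]$. Suppose that, for some $\zeta\ge n^{-2}$ and all $l$ and $\phi\in C^2$,*

$$\Big|\int\phi\,d(e_l-\nu_l)\Big|\le\zeta\|\phi\|_{C^2}.$$

*Then there is a function $g\ge-n^{-\beta/2}$, supported on $D_{R_2}$, with $\|g_l-e_l\|_K\le L_n\zeta$ for all $l$.*

*Proof.* Let $h=n^{-\beta/(4d+4)}$, and fix an integer $N$ with $h^N\le n^{-2}$. Take a smooth compactly supported kernel on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,N-1$. Let $g^0$ be the convolution of $\nu$ with this kernel at bandwidth $h$. Then

$$|g^0|\le Ch^{-d-1}\|\nu\|_{BL}\le Cn^{-3\beta/4}.$$

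The remainders $r_l=e_l-g_l^0$ satisfy $r_l\ge-Cn^{-3\beta/4}$. They vanish outside $[-R_3,R_3]$, where $R_3=(R_1+R_2)/2$.

Let $\psi$ be a smooth radial function, positive in the interior of $D_{R_2}$ and zero elsewhere. Its marginal $\psi_l$ does not depend on $l$. Let $\omega$ be a smooth compactly supported function equal to $1/\psi_l$ on $[-R_3,R_3]$. Put

$$g(x)=g^0(x)+\sum_{m=1}^k\psi(x)\,(\omega r_m)(\theta_m\cdot x).$$

Then $g\ge-Ckn^{-3\beta/4}\ge-n^{-\beta/2}$. In direction $l$, the marginals of $g^0$ and of the term $m=l$ add up to $e_l$.

For $m\ne l$, the integral of the $m$th term over a half-space $H=\{\theta_l\cdot x\le t\}$ is $\int\phi\,r_m$, where

$$\phi(u)=\omega(u)\int_{\{\theta_m\cdot y=0\}\cap H}\psi(y+uv)\,dy .$$

Here $v$ is chosen with $\theta_m\cdot v=1$, $\theta_l\cdot v=0$ and $|v|\le k^A$. Each derivative of $\phi$ of fixed order is bounded by $L_n$, uniformly in $t$. Now

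$$\int\phi\,r_m=\int\phi\,d(e_m-\nu_m)+\int\phi\,d(\nu_m-g_m^0).$$

The first term has absolute value at most $L_n\zeta$. By Taylor's theorem and the vanishing moments, the second has absolute value at most $L_nh^N\le L_n\zeta$. Summing over $m$ gives the result. ∎

The next lemma supplies the reserve.

**Lemma 4.** *Fix $R_1\in(0,1)$ and $0<\beta<1/(4d)$. Whp there are a measure $\sigma'$ and a function $u$ such that*

$$0\le\sigma'\le Cn^{-1-4\beta}\sum_i\delta_{X_i},\qquad u\ge n^{-4\beta}f\mathbf 1_{D_{R_1}},\qquad\|\sigma'-u\|_*\le L_nn^{-1-\beta}.$$

*Proof.* Put $t_j=n^{-4\beta-(j-1)\beta/3}$, and fix $N$ with $t_N\le n^{-2}$. Take radii $R_1<\dots<R_N<1$. Let $\sigma^j,\lambda^j$ be the measures $\sigma,\lambda$ for radius $R_j$, and put $\nu^j=\sigma^j-\lambda^j$.

For $j<N$, divide $[-R_j,R_j]$ into equal intervals with length of order $n^{-1+3\beta}$. Let $e_l$ be the step function having the same mass as $\nu_l^j$ on each interval. By Bernstein's inequality, whp for every $l$ and every such interval $I$,

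$$(\sigma^j_l+\lambda^j_l)(I)\le Cn^{-1+3\beta},\qquad|\nu_l^j(I)|\le n^{-1+3\beta/2}\log n .$$

Hence $|e_l|\le n^{-\beta}$ and $\|e_l-\nu_l^j\|_K\le Cn^{-1+3\beta}$. In view of (15), Lemma 3 applies with $\zeta=Cn^{-1+3\beta}$. It gives $g^j\ge-n^{-\beta/2}$, supported on $D_{R_{j+1}}$, with $\|\nu^j-g^j\|_*\le L_nn^{-1+3\beta}$. Set

$$\sigma'=\sum_{j\le N}t_j\sigma^j,\qquad u=t_1\lambda^1+\sum_{j<N}(t_jg^j+t_{j+1}\lambda^{j+1}).$$

Each bracket is non-negative, because $t_{j+1}/t_j=n^{-\beta/3}$ and $f$ is bounded away from zero on the unit ball. Finally, $\sigma'-u=\sum_{j<N}t_j(\nu^j-g^j)+t_N\nu^N$, which gives the last bound. ∎

**Lemma 5.** *Let $\ell=(\log n)^2/n$. Whp, for all $l$, the density $\rho_l$ is supported on $[-R-\ell,R+\ell]$ and*

$$\Big|\int\phi\,d(\rho_l-\sigma_l)\Big|\le L_nn^{-3/2}\|\phi\|_{C^2}\qquad(\phi\in C^2).$$

*Proof.* Whp, in every direction, all gaps meeting $[-R,R]$ have length at most $\ell$. This gives the support statement.

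Fix $l$. Let $t_j$ be the ordered endpoints of these gaps, and put $\Delta_j=t_{j+1}-t_j$. Let $a_j$ indicate whether the observation projecting to $t_j$ lies in $D_R$; the first and last indicators are zero. Suppose $\|\phi\|_{C^2}\le1$. The $f_l$-weighted mean of $\phi$ on the $j$th gap is $\phi(t_j)+\phi'(t_j)\Delta_j/2+O(\ell^2)$. Therefore

$$\int\phi\,d(\rho_l-\sigma_l)=\frac1{4(n+1)}\sum_j(a_j-a_{j+1})\Delta_j\phi'(t_j)+O(\ell^2).$$

Given the projections in direction $l$, the $a_j$ are independent with means $p_l(t_j)$. Each partial sum of the terms $(a_j-a_{j+1})\Delta_j$ thus has conditional mean $O(\ell^{1/2})$. Each $a_j$ enters it with a coefficient of size at most $\ell$. By Hoeffding's inequality and a union bound, whp all these partial sums, for all $l$, are at most $L_nn^{-1/2}$ in absolute value. Summation by parts finishes the proof, since $\sum_j|\phi'(t_{j+1})-\phi'(t_j)|\le2$. ∎

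*Proof of Theorem 2.* Fix $\delta\in(0,1)$. Take $R$ close enough to 1 that Proposition 2 applies and $F(D_R)\ge1-\delta$. By that proposition, Markov's inequality and (15), whp

$$\sum_Q|\tau(Q)-\lambda(Q)|\le n^{-2b/3},\qquad\|\sigma-\tau\|_{BL}\le n^{-b/2}.$$

Fix $R<R_1<R_2<1$. Apply Lemma 3 to $\nu=\sigma-\tau$ and $e_l=\rho_l-\tau_l\ge0$. Since $e_l-\nu_l=\rho_l-\sigma_l$, Lemma 5 allows $\zeta=L_nn^{-3/2}$. We obtain $g\ge-n^{-b/4}$, supported on $D_{R_2}$, with $\|(\tau+g)_l-\rho_l\|_K\le L_nn^{-3/2}$ for all $l$. Consequently

$$\|\sigma-\tau-g\|_*\le L_nn^{-3/2}.$$

Apply Lemma 4 with radius $R_2$ and $\beta=b/20$. Then $u\ge n^{-b/5}f\mathbf 1_{D_{R_2}}$, so $(1-\delta)g+u\ge0$.

Obtain $\tilde\sigma$ from $(1-\delta)\sigma+\sigma'$ by replacing each $\delta_{X_i}$ with $J_i$. Then $P^0-\tilde\sigma\ge(\delta/2)P^0$. The error

$$\nu'=\tilde\sigma-(1-\delta)(\tau+g)-u$$

satisfies $\|\nu'\|_*\le L_nn^{-1-\beta}$. Lemma 2 gives $\chi$ with $\|\nu'-\chi\|_*=0$ and $|\chi|\le(\delta/2)P^0$. Define

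$$P=P^0-\nu'+\chi=(1-\delta)\tau+\{(1-\delta)g+u\}+\{P^0-\tilde\sigma+\chi\}.$$

The first expression shows that $\|P-P^0\|_*=0$. The second shows that $P\ge(1-\delta)\tau\ge0$. So $P$ is an absolutely continuous Hill predictive, and

$$\sum_Q|P(Q)-F(Q)|=2\sum_Q\{F(Q)-P(Q)\}_+\le4\delta+o(1).$$

The exponent $\eta$ does not depend on $\delta$, which was arbitrary. ∎

## 5 Illustrations

### 5.1 Equally spaced and random directions

In the plane, take $\theta_l=(\cos(\pi l/k),\sin(\pi l/k))$. Conditions (C1) and (C2) hold. For uniform data on the disc, the transition therefore occurs at $k\sim\gamma^{-1}\log n\approx1.73\log n$. Below it, the next value can be at the usual distance $n^{-1/2}$ from the data. Above it, the distance is at most $n^{-1+\varepsilon}$. The latter conclusion also holds on the unit square, the sample space of the bivariate copula models.

In any fixed dimension, independent uniform directions satisfy both conditions whp when $A$ is large. Condition (C1) follows from a union bound over $d$-tuples. Condition (C2) follows because empirical frequencies of spherical caps converge uniformly at rate $k^{-1/2}$. Both theorems thus apply to random directions drawn independently of the data.

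### 5.2 Posterior distributions

Suppose every $X_{m+1}$, $m\ge n$, is drawn from a Hill predictive for $X_{1:m}$. For each strip $S$ of the observed data,

$$\Pr(X_{m+1}\in S\mid X_{1:m})=\frac{1+\#\{n<i\le m:X_i\in S\}}{m+1}. \tag{16}$$

**Corollary 1.** *Under the assumptions of Theorem 1, suppose the future sequence satisfies (16) and its empirical measures converge weakly almost surely to $P_\infty$. Let $O_n$ be the set of points farther than $n^{-1+\varepsilon}$ from $X_{1:n}$. Then $\mathrm E\{P_\infty(O_n)\mid X_{1:n}\}\to0$ in probability.*

*Proof.* The right side of (16) is a martingale starting at $1/(n+1)$. So the law of every future observation, given $X_{1:n}$, belongs to $\mathcal H_n$. Since $O_n$ is open, the portmanteau theorem and Fatou's lemma bound the conditional expectation by $\sup_{P\in\mathcal H_n}P(O_n)$. ∎

Thus, above the threshold, the entire posterior is confined to the vicinity of the observed values.

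Among sequences satisfying (16), the constant is again sharp. Take $P$ from Theorem 2 and run the urn of Blackwell and MacQueen (1973) with base measure $(n+1)P$. This satisfies (16), and its limit is a Dirichlet process with mean $P$. The urn repeats simulated values, so it does not satisfy Definition 1 at later steps.

### 5.3 Uniform interpolation

The marginals of Bissiri, Holmes and Walker (2026) are uniform within gaps. With this further requirement, the number of directions cannot grow at all.

**Proposition 3.** *Fix $k>d(d+1)/2$ pairwise non-parallel directions, and bounded intervals $(a_l,b_l)$ containing the projections of the support of $f$. Whp there is no Hill predictive whose $l$th marginal, for every $l$, is supported on $[a_l,b_l]$ and uniform within each gap.*

*Proof.* Symmetric matrices form a space of dimension $d(d+1)/2$. Hence $\sum_lc_l\theta_l\theta_l^{\mathsf T}=0$ for some coefficients with, say, $c_1\ne0$. Let $\Delta_{lj}$ be the lengths of the $n+1$ gaps in $[a_l,b_l]$. The second moment of the $l$th marginal, multiplied by $n+1$, is

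$$\sum_i(\theta_l\cdot X_i)^2+\frac{a_l^2+b_l^2}2-\frac16\sum_j\Delta_{lj}^2 .$$

A joint distribution therefore requires

$$\sum_lc_l\sum_j\Delta_{lj}^2=3\sum_lc_l(a_l^2+b_l^2). \tag{17}$$

By symmetry, the distance from $\theta_l\cdot X_1$ to its neighbours in the projected sample has mean $O(1/n)$. Whp it is below $n^{-2/3}$ for all $l$. The expected number of other observations this close to $X_1$ in two directions is $O(n^{-1/3})$. So whp some $X_i$ is a neighbour of $X_1$ in direction 1 and in no other direction.

Fix orderings of the projections with this property. The left side of (17) is then a polynomial in the data. Its terms involving both $X_1$ and $X_i$ are $-2c_1(\theta_1\cdot X_1)(\theta_1\cdot X_i)$, so it is not constant. Hence (17) holds only on a null set. ∎

For a bivariate observation $(X,Y)$, for example, whp the uniform Hill model cannot hold simultaneously for $X$, $Y$, $X+Y$ and $X-Y$.

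## 6 Discussion

Hill's rule gives short gaps the same probability as long ones. In one direction this costs a bounded amount of entropy, asymptotically $\gamma$. The proofs show that the cost accumulates over directions, and that the space between the observations can bear it only up to $(d-1)\log n$. Beyond that point, a Hill predictive is essentially confined to perturbing the data.

The construction in Theorem 2 uses $f$. Its consequence for distances does not require $f$ to be known. Maximizing the probability of lying farther than $r$ from the data is a finite linear program in the masses of the cells cut out by the hyperplanes.

Theorem 2 concerns one step and densities on a ball. We have not shown that the same constant is attained on a cube, or by a sequence which obeys Definition 1 at every later step. The behaviour at $c=(d-1)/\gamma$ also remains open.
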